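\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\pifinal}{\pi^{\mathsf{final}}}

\title{Optimal Multi-Distribution Learning: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-distribution learning, a learner samples on demand from $k$ distributions and seeks one randomized hypothesis whose largest risk is within $\varepsilon$ of optimal. For classes of VC dimension $d$, \citet{zhang2024} proved that $\widetilde O((d+k)/\varepsilon^2)$ samples suffice. Most of their proof is a combinatorial study of the trajectory of the Hedge algorithm. We show that this study can be avoided if the learner responds to all bounded reweightings of the current mixture at once. The usual potential argument, with one extra term, then gives both the accuracy of the output and an $O(\log k)$ bound on the length of the trajectory. The algorithm remains oracle-efficient, and the sample complexity at confidence $1-\delta$ improves to $O\big((d\log k+k\log^2(k)\log(k/\delta))/\varepsilon^2\big)$.
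\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Multi-distribution learning (MDL) is a common model for collaborative learning, min-max fairness and group distributional robustness \citep{blum2017,mohri2019,haghtalab2022}. We are given a hypothesis class $\cH$ of VC dimension $d$, a loss $\ell$ with values in $[-1,1]$, and sampling access to unknown distributions $\cD_1,\dots,\cD_k$. The task is to find a distribution $\pi$ over $\cH$ for which
\begin{equation}\label{eq:goal}
\max_{1\le i\le k}\ \mathop{\E}_{z\sim\cD_i,\,h\sim\pi}\big[\ell(h,z)\big]
\ \le\ \inf_{h\in\cH}\ \max_{1\le i\le k}\ \mathop{\E}_{z\sim\cD_i}\big[\ell(h,z)\big]+\varepsilon .
\end{equation}
\citet{haghtalab2022} showed that $\widetilde\Omega((d+k)/\varepsilon^2)$ samples are necessary, and \citet{awasthi2023} asked whether this many are enough. \citet[Theorem~1]{zhang2024} proved that they are.

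\paragraph{Difficulty of prior proofs.}
The algorithm of \citet{zhang2024} runs Hedge over the $k$ distributions and answers each weight vector $w^t$ with an empirical best response. Samples are reused across rounds, so the cost is governed by $\sum_i\max_t w_i^t$. Their Lemma~3 bounds this sum by $O(\log^8(k/(\delta\varepsilon)))$. To prove it, they sort the coordinates by peak weight, attach a time interval to each coordinate, and extract disjoint aligned sub-intervals through two dyadic constructions. They then analyze each sub-interval using KL divergences, Freedman's inequality and a further dyadic decomposition.

We know of no earlier proof of the theorem that avoids this lemma. The variant of \citet{haghtalab2025}, which is designed to reduce adaptivity, invokes it. The independent work of \citet{peng2024} uses recursive width reduction instead, but loses a factor $(k/\varepsilon)^{o(1)}$ that is not polylogarithmic. Table~\ref{tab:prior} lists the bounds. This leads to the following question.
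\begin{itemize}
\item[] \emph{\textbf{Question:} Can the optimal rate be obtained directly from the potential argument for Hedge?}
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c}
\toprule
\textbf{Paper} & \textbf{Number of samples}\\
\midrule
\citet{haghtalab2022} & $\widetilde O\big(\frac{d+k}{\varepsilon^2}+\frac{dk}{\varepsilon}\big)$\\
\citet{awasthi2023} & $\widetilde O\big(\frac{d}{\varepsilon^4}+\frac{k}{\varepsilon^2}\big)$\\
\citet{peng2024} & $\frac{(d+k)\log(d/\delta)}{\varepsilon^2}\big(\frac k\varepsilon\big)^{o(1)}$\\
\citet{zhang2024} & $O\big(\frac{d\log(kd/\varepsilon)+k\log(k/(\delta\varepsilon))}{\varepsilon^2}\log^8\frac{k}{\delta\varepsilon}\big)$\\
\textbf{this paper (Theorem~\ref{thm:main})} & $O\big(\frac{d\log k+k\log^2(k)\log(k/\delta)}{\varepsilon^2}\big)$\\
\midrule
lower bound of \citet{haghtalab2022} & $\widetilde\Omega\big(\frac{d+k}{\varepsilon^2}\big)$\\
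\bottomrule
\end{tabular}
\caption{Samples used to reach \eqref{eq:goal} with probability at least $1-\delta$.}
\label{tab:prior}
\end{table}

\paragraph{A glimpse of the main result.}
The answer is yes, once the best response is replaced by a robust one.

\begin{theorem}\label{thm:main}
Let $k\ge2$, $d\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. In the setting of Section~\ref{sec:problem}, there is a learner (Algorithm~\ref{alg:main}) that draws
\begin{equation}\label{eq:bound}
O\left(\frac{d\log k+k\log^2(k)\log(k/\delta)}{\varepsilon^2}\right)
\end{equation}
samples and, with probability at least $1-\delta$, returns a randomized hypothesis $\pifinal$ satisfying \eqref{eq:goal}. The guarantee also holds when the infimum in \eqref{eq:goal} ranges over randomized hypotheses.
\end{theorem}

This implies Theorem~1 of \citet{zhang2024}; for $k=1$, list the distribution twice. The proof consists of two routine concentration bounds and one elementary inequality, Lemma~\ref{lem:main}, which takes the place of the whole trajectory analysis.

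The algorithm differs from theirs, and we make no claim about the trajectory of their algorithm. Like theirs, it needs only an empirical risk minimization (ERM) oracle for $\cH$ (Section~\ref{sec:oracle}). It has fewer rounds but calls the oracle more often: it uses $O(\log(k)/\varepsilon)$ rounds and $O(\log(k)/\varepsilon^3)$ calls, whereas theirs uses $O(\log(k/\delta)/\varepsilon^2)$ of each.

\paragraph{Related work.}
Several ingredients come from earlier papers.
\begin{itemize}
\item From \citet{zhang2024} we take the overall design. It combines Hedge \citep{freund1997} over the distributions, a reused dataset whose size follows the running maxima of the weights, a union bound over sample allocations, and fresh data for the weight updates. They also use the regret bound as one input to their trajectory analysis.
\item The closest precursor of our response is the filter of \citet{peng2024}. It keeps hypotheses whose risk is at most $\OPT+O(\varepsilon)$, where $\OPT$ is the minimax risk, on every sub-mixture carrying at least half of the current weight. Peng uses this property to truncate losses inside a recursion, and draws new data in every round.
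\item The objective of our response is a conditional value-at-risk \citep{rockafellar2000}. Capped weights are also familiar from smooth boosting \citep{servedio2003}.
\item Keeping a movement term in a regret bound is a known way to control \emph{squared} path lengths for optimistic learning in games \citep{syrgkanis2015,anagnostides2022}.
\end{itemize}
What is new, to our knowledge, is that robust responses bound the unsquared path length of Hedge, and that this alone makes sample reuse cheap.

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$ and $a_+=\max\{a,0\}$. The set of probability vectors in $\mathbb R^k$ is $\Delta(k)$, and the set of finitely supported distributions on $\cH$ is $\Delta(\cH)$. Inequalities between vectors hold coordinatewise, and logarithms are natural. The symbol $O(\cdot)$ hides universal constants, while $\widetilde O(\cdot)$ and $\widetilde\Omega(\cdot)$ also hide factors polylogarithmic in $k,d,1/\varepsilon,1/\delta$.

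\section{Problem formulation}\label{sec:problem}

\paragraph{Hypotheses, losses and risks.}
A datapoint is a pair $z=(x,y)\in\mathcal X\times\mathcal Y$, and $\cH$ is a class of functions $\mathcal X\to\{0,1\}$ of VC dimension at most $d$. The loss $\ell(h,z)\in[-1,1]$ is an arbitrary known function of the prediction $h(x)$ and the datapoint $z$.\footnote{\citet{zhang2024} use this convention implicitly, in their Appendix~B.1, when they replace $\cH$ by its patterns on a sample. Without it the VC dimension would not constrain the losses. We also make the customary measurability assumptions.} Replacing $\ell$ by $(1+\ell)/2$ and $\varepsilon$ by $\varepsilon/2$, \emph{we assume from now on that $\ell$ takes values in $[0,1]$.}

For $\pi\in\Delta(\cH)$, define
\[
\ell(\pi,z)=\mathop{\E}_{h\sim\pi}[\ell(h,z)],\qquad
L_i(\pi)=\mathop{\E}_{z\sim\cD_i}[\ell(\pi,z)],\qquad
L(\pi)=\big(L_1(\pi),\dots,L_k(\pi)\big).
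\]
We identify $h\in\cH$ with the point mass at $h$. Our benchmark is
\[
\OPT=\inf_{\pi\in\Delta(\cH)}\max_{i\in[k]}L_i(\pi),
\]
which is no larger than the one in \eqref{eq:goal}. It therefore suffices to achieve $\max_iL_i(\pifinal)\le\OPT+\varepsilon$.

\paragraph{Sampling.}
The learner may request an independent sample from any $\cD_i$ at any time, and its cost is the number of requests. Our learner uses samples of two kinds.
\begin{itemize}
\item \emph{Stored samples.} For each $i$, fix in advance an infinite sequence $z_{i,1},z_{i,2},\dots$ of draws from $\cD_i$, with all draws independent. The learner reads prefixes of these sequences and pays for each entry the first time it is read.
\item \emph{Fresh samples.} These are further independent draws, each used once.
\end{itemize}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} maintains weights $w^t\in\Delta(k)$ and repeats two steps.
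\begin{itemize}
\item[(a)] \emph{Robust response.} Using stored samples, it finds a randomized hypothesis $\pi^t$ that does well against every mixture $q\le 9w^t$. These caps sum to $9$, so guarding against all such mixtures takes only a constant factor more data than guarding against $w^t$.
\item[(b)] \emph{Hedge update.} It evaluates $\pi^t$ on fresh samples and updates the weights with stepsize $1$.
\end{itemize}
With $C_0$ denoting the universal constant of Lemma~\ref{lem:vc}, the parameters are
\begin{equation}\label{eq:params}
\alpha=\frac\varepsilon4,\qquad
T=\Big\lceil\frac{\log k}{\alpha}\Big\rceil,\qquad
m=\Big\lceil32\,T\log\frac{4k}{\delta}\Big\rceil,\qquad
b=\Big\lceil\frac{10C_0^2\big(d+4k+\log(2/\delta)\big)}{k\alpha^2}\Big\rceil .
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Hedge with robust responses}\label{alg:main}
\textbf{input:} sampling access to $\cD_1,\dots,\cD_k$, the class $\cH$, and the parameters in \eqref{eq:params}.\;
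\For{$t=1,\dots,T$}{
define $w^t\in\Delta(k)$ by $w_i^t\propto\exp\big(\sum_{\tau<t}\widehat r_i^{\,\tau}\big)$, and let $\cQ^t=\{q\in\Delta(k):q\le9w^t\}$.\;
\tcc{(a) robust response, computed from stored samples}
for each $i\in[k]$, set $n_i^t=b\lceil9kw_i^t\rceil$ and define $\widehat L_i^t(\pi)=\frac1{n_i^t}\sum_{j=1}^{n_i^t}\ell(\pi,z_{i,j})$.\;
choose $\pi^t\in\Delta(\cH)$ minimizing $\max_{q\in\cQ^t}\langle q,\widehat L^t(\pi)\rangle$ up to an additive error $\alpha$.\label{line:response}\;
\tcc{(b) losses for the Hedge update, computed from fresh samples}
for each $i\in[k]$, let $\widehat r_i^{\,t}$ be the average of $\ell(\pi^t,z)$ over $m$ fresh samples $z\sim\cD_i$.\;
}
\textbf{output:} $\pifinal=\frac1T\sum_{t=1}^T\pi^t$.
\end{algorithm}

\section{A glimpse of the key idea}

This section is motivation only; the proof does not rely on it.

The number of stored samples is of order $bk\sum_i\max_tw_i^t$. The obvious bound on this sum is one plus the length of the path $w^1,\dots,w^T$ in total variation. For ordinary best responses that bound is too weak. Suppose $k=2$ and there are two hypotheses, with risk vectors $(1,0)$ and $(0,1)$. With a stepsize of order $\varepsilon$, the weights oscillate for about $\varepsilon^{-2}$ rounds and travel a distance of order $1/\varepsilon$. An exact robust response mixes the two hypotheses equally, and the weights do not move.

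In general, suppose a Hedge step transfers mass $\mu$ to a set of distributions. By overweighting that set, the adversary can earn $\mu$ more than the increase in the Hedge potential. A robust response holds this adversary to $\OPT+O(\varepsilon)$, so the potential increases by at most $\OPT+O(\varepsilon)-\mu$. On the other hand, no randomized hypothesis beats $\OPT$, so over $T$ rounds the potential increases by at least $T\cdot\OPT-\log k$. The total mass transferred is therefore $O(\varepsilon T+\log k)=O(\log k)$.

\section{Analysis (proof of Theorem~\ref{thm:main})}

\subsection{Three lemmas and the proof of the theorem}

Let $r^t=L(\pi^t)\in[0,1]^k$ be the true risk vector in round $t$. We analyze the weights that Hedge would compute from these vectors:
\begin{equation}\label{eq:p}
p_i^t=\frac1{Z_t}\exp\Big(\sum_{\tau<t}r_i^\tau\Big),\qquad
Z_t=\sum_{i=1}^k\exp\Big(\sum_{\tau<t}r_i^\tau\Big),\qquad 1\le t\le T+1 .
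\end{equation}
The first two lemmas dispose of the sampling error in steps (a) and (b).

\begin{lemma}\label{lem:response}
With probability at least $1-\delta/2$, we have $\langle q,r^t\rangle\le\OPT+3\alpha$ for all $t\in[T]$ and all $q\in\cQ^t$.
\end{lemma}
\begin{proof}This is uniform convergence with a union bound; see Appendix~\ref{app:response}.\end{proof}

\begin{lemma}\label{lem:weights}
With probability at least $1-\delta/2$, we have $e^{-1/2}p^t\le w^t\le e^{1/2}p^t$ for all $t\in[T]$.
\end{lemma}
\begin{proof}This is the Azuma--Hoeffding inequality; see Appendix~\ref{app:weights}.\end{proof}

The third lemma is deterministic and contains the idea of the paper.

\begin{lemma}\label{lem:main}
Let $r^1,\dots,r^T\in[0,1]^k$ be arbitrary, and define $p^t$ by \eqref{eq:p}. Suppose that a number $V$ satisfies $\langle q,r^t\rangle\le V$ for every $t\in[T]$ and every $q\in\Delta(k)$ with $q\le2e\,p^t$. Then
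\[
\max_{i\in[k]}\sum_{t=1}^Tr_i^t\ +\ \sum_{i=1}^k\max_{t\in[T]}p_i^t\ \le\ TV+\log k+1 .
\]
\end{lemma}
\begin{proof}See Section~\ref{sec:main}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event, of probability at least $1-\delta$, where the conclusions of Lemmas~\ref{lem:response} and~\ref{lem:weights} both hold. Since $2e\,p^t\le2e^{3/2}w^t\le9w^t$, Lemma~\ref{lem:main} applies with $V=\OPT+3\alpha$. Using $\sum_tr^t=T\,L(\pifinal)$ and $\log k\le\alpha T$, we obtain
\begin{equation}\label{eq:both}
T\Big(\max_iL_i(\pifinal)-\OPT\Big)+\Big(\sum_i\max_{t\in[T]}p_i^t-1\Big)\ \le\ 3\alpha T+\log k\ \le\ \varepsilon T .
\end{equation}
The first term on the left is nonnegative by the definition of $\OPT$. The second is nonnegative because $\sum_ip_i^1=1$. Hence each term is at most $\varepsilon T$, which gives
\[
\max_iL_i(\pifinal)\le\OPT+\varepsilon
\qquad\text{and}\qquad
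\sum_i\max_{t\in[T]}p_i^t\le1+\varepsilon T\le2+4\log k .
\]
The first inequality is the required accuracy. By the second, and because $9w^t\le9e^{1/2}p^t\le15p^t$, the number of stored samples that are read is
\begin{equation}\label{eq:stored}
\sum_i\max_{t\in[T]}n_i^t\ \le\ bk\Big(1+15\sum_i\max_{t\in[T]}p_i^t\Big)\ \le\ bk\,(31+60\log k).
\end{equation}
Here $bk=O\big((d+k+\log(1/\delta))/\varepsilon^2\big)$. The number of fresh samples is $kmT=O\big(k\log^2(k)\log(k/\delta)/\varepsilon^2\big)$. Adding the two counts yields \eqref{eq:bound}.

To make \eqref{eq:bound} hold on every run, halt with an arbitrary output if the budget in \eqref{eq:stored} is about to be exceeded. This never happens on the event above.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main} (the length of the Hedge trajectory)}\label{sec:main}

Fix $t$, and abbreviate $p=p^t$, $p'=p^{t+1}$, $r=r^t$ and $\lambda=\log(Z_{t+1}/Z_t)\ge0$. Then $p_i'=p_ie^{r_i-\lambda}\le e\,p_i$, and the inequality $\log x\ge1-1/x$ gives
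\begin{equation}\label{eq:pointwise}
p_i'\,(r_i-\lambda)=p_i'\log\frac{p_i'}{p_i}\ \ge\ p_i'-p_i\qquad\text{for every }i\in[k].
\end{equation}
Let $B=\{i:p_i'>p_i\}$ be the set of coordinates that gain weight, and let $c=\sum_{i\notin B}p_i'\in[0,1]$. Define
\[
q_i=\big(\mathbf 1\{i\in B\}+c\big)\,p_i' .
\]
These numbers sum to $(1-c)+c=1$, and $0\le q\le2p'\le2e\,p$. The hypothesis of the lemma thus applies to $q$, and together with \eqref{eq:pointwise} it yields
\[
V-\lambda\ \ge\ \sum_iq_i(r_i-\lambda)\ \ge\ \sum_i\big(\mathbf 1\{i\in B\}+c\big)(p_i'-p_i)\ =\ \sum_i(p_i'-p_i)_+ .
\]
The last step uses $\sum_i(p_i'-p_i)=0$. Summing over $t\in[T]$ and recalling that $Z_1=k$, we get
\[
\log Z_{T+1}+\sum_{i=1}^k\sum_{t=1}^T(p_i^{t+1}-p_i^t)_+\ \le\ TV+\log k .
\]
The lemma follows, since $\log Z_{T+1}\ge\max_i\sum_tr_i^t$ and $\sum_t(p_i^{t+1}-p_i^t)_+\ge\max_tp_i^t-1/k$ for each $i$. \qed

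\section{Extension: implementation with an ERM oracle}\label{sec:oracle}

Theorem~\ref{thm:main} holds however line~\ref{line:response} is carried out. We now implement that line using the same oracle as \citet{zhang2024}: given $q\in\Delta(k)$, it returns some $h\in\cH$ minimizing $\langle q,\widehat L^t(h)\rangle$. The method is online gradient ascent \citep{zinkevich2003} against best responses, and it draws no samples.

\begin{lemma}\label{lem:oracle}
Line~\ref{line:response} can be executed with $S=\lceil8/\alpha^2\rceil$ oracle calls. Algorithm~\ref{alg:main} therefore needs $O(\log(k)/\varepsilon^3)$ calls in total.
\end{lemma}
\begin{proof}
Drop the superscript $t$, and equip $\mathbb R^k$ with the norm $\|v\|_w^2=\sum_iv_i^2/w_i$. Start from $q^1=w$. For $s=1,\dots,S$, let $h^s$ be the oracle's answer to $q^s$ and put $g^s=\widehat L(h^s)$. Let $q^{s+1}$ be the projection, in this norm, of $(q_i^s+\alpha w_ig_i^s)_{i\in[k]}$ onto the convex set $\cQ$.

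Fix $q\in\cQ$. Projection does not increase the distance to $q$, and $\sum_iw_i(g_i^s)^2\le1$, so
\[
\|q^{s+1}-q\|_w^2\le\|q^s-q\|_w^2-2\alpha\langle q-q^s,g^s\rangle+\alpha^2 .
\]
Also $\|q^1-q\|_w^2=\sum_iq_i^2/w_i-1\le8$. Summing over $s$ gives
\[
\frac1S\sum_{s=1}^S\langle q-q^s,g^s\rangle\le\frac4{\alpha S}+\frac\alpha2\le\alpha .
\]
For every $\pi\in\Delta(\cH)$, the choice of $h^s$ ensures $\langle q^s,g^s\rangle\le\langle q^s,\widehat L(\pi)\rangle\le\max_{q'\in\cQ}\langle q',\widehat L(\pi)\rangle$. Hence the uniform mixture of $h^1,\dots,h^S$ meets the requirement of line~\ref{line:response}.
\end{proof}

\section{Discussion}

When the learner's response is robust to constant-factor reweighting, the single inequality \eqref{eq:both} controls both the error and the number of stored samples. The VC assumption enters only through Lemma~\ref{lem:vc}.

We have not determined the optimal logarithmic factors. The factor $\log^2k$ in \eqref{eq:bound} arises because Lemma~\ref{lem:weights} tracks every ideal weight to within a constant for the entire run. This keeps the proof short but may be wasteful. We also do not know whether the $O(\log k)$ bound on $\sum_i\max_tw_i^t$ holds for ordinary best responses.

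\appendix

\section{Auxiliary lemmas}

We use four textbook facts. Below, $\sigma_1,\dots,\sigma_n$ are independent uniform signs.
\begin{itemize}
\item[(F1)] \emph{Maximal Azuma--Hoeffding inequality} \citep[Appendix~A.1]{cesa2006}. If $(M_j)$ is a martingale with $M_0=0$ and $|M_j-M_{j-1}|\le1$, then $\mathbb P(\max_{j\le n}|M_j|\ge x)\le2e^{-x^2/(2n)}$ for all $x>0$.
\item[(F2)] \emph{Bounded differences} \citep{mcdiarmid1989}. Let $F$ be a function of $n$ independent variables that changes by at most $1$ when one variable changes. Then $\mathbb P\big(F>\E F+\sqrt{nu/2}\big)\le e^{-u}$ for all $u>0$.
\item[(F3)] \emph{Contraction} \citep[Lemma~26.9]{shalev2014}. If $A\subset\mathbb R^n$ is finite and $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ are $1$-Lipschitz, then $\E\max_{a\in A}\sum_j\sigma_j\phi_j(a_j)\le\E\max_{a\in A}\sum_j\sigma_ja_j$.
\item[(F4)] \emph{Rademacher averages of VC classes} \citep[Example~5.24]{wainwright2019}. For any $x_1,\dots,x_n\in\mathcal X$, we have $\E\sup_{h\in\cH}\sum_j\sigma_jh(x_j)\le C\sqrt{nd}$, where $C$ is a universal constant.
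\end{itemize}
The next lemma is the classical VC deviation bound. We include its proof because our datapoints are not identically distributed.

\begin{lemma}\label{lem:vc}
There is a universal constant $C_0$ with the following property. Let $z_1,\dots,z_n$ be independent datapoints, let $s_1,\dots,s_n\in\{-1,1\}$ be fixed, and let $u>0$. With probability at least $1-e^{-u}$,
\[
F\coloneqq\sup_{h\in\cH}\sum_{j=1}^ns_j\big(\ell(h,z_j)-\E[\ell(h,z_j)]\big)\ \le\ C_0\sqrt{n(d+u)} .
\]
\end{lemma}
\begin{proof}
Let $(z_j')$ be an independent copy of $(z_j)$. By Jensen's inequality and the symmetry between $z_j$ and $z_j'$,
\[
\E F\le\E\sup_h\sum_j\sigma_j\big(\ell(h,z_j)-\ell(h,z_j')\big)\le2\,\E\sup_h\sum_j\sigma_j\,\ell(h,z_j).
\]
Given $z_j=(x_j,y_j)$, the loss $\ell(h,z_j)$ is an affine function of $h(x_j)\in\{0,1\}$ with slope in $[-1,1]$. So (F3) and (F4) give $\E F\le2C\sqrt{nd}$. Changing one $z_j$ changes $F$ by at most $1$, and (F2) finishes the proof with $C_0=2C+1$.
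\end{proof}

\section{Proofs of the concentration lemmas}

\subsection{Proof of Lemma~\ref{lem:response}}\label{app:response}

Since $\sum_i\lceil9kw_i^t\rceil\le10k$, every allocation $n^t$ belongs to the deterministic set
\[
\mathcal N=\Big\{n\in\{b,2b,3b,\dots\}^k:\ \sum_in_i\le10bk\Big\},\qquad|\mathcal N|=\binom{10k}{k}\le(10e)^k .
\]
For each $n\in\mathcal N$ and $s\in\{-1,1\}^k$, apply Lemma~\ref{lem:vc} with $u=4k+\log(2/\delta)$ to the points $z_{i,j}$ with $i\in[k]$ and $j\le n_i$, giving $z_{i,j}$ the sign $s_i$. There are at most $(20e)^k\le e^{4k}$ pairs $(n,s)$. Take a union bound over them and maximize over $s$. With probability at least $1-\delta/2$, for all $n\in\mathcal N$ and $h\in\cH$,
\begin{equation}\label{eq:uniform}
\sum_{i=1}^k\Big|\sum_{j=1}^{n_i}\big(\ell(h,z_{i,j})-L_i(h)\big)\Big|\ \le\ C_0\sqrt{10bk\big(d+4k+\log(2/\delta)\big)}\ \le\ \alpha bk .
\end{equation}
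On this event, \eqref{eq:uniform} holds in particular for the adaptively chosen allocations $n^t$. Every $q\in\cQ^t$ satisfies $q_i/n_i^t\le1/(bk)$ for all $i$. Therefore $|\langle q,\widehat L^t(h)-L(h)\rangle|\le\alpha$ for all $h\in\cH$, and by averaging the same holds with any $\pi\in\Delta(\cH)$ in place of $h$. By line~\ref{line:response}, for every $\pi\in\Delta(\cH)$,
\[
\max_{q\in\cQ^t}\langle q,r^t\rangle
\le\max_{q\in\cQ^t}\langle q,\widehat L^t(\pi^t)\rangle+\alpha
\le\max_{q\in\cQ^t}\langle q,\widehat L^t(\pi)\rangle+2\alpha
\le\max_{i\in[k]}L_i(\pi)+3\alpha .
\]
Taking the infimum over $\pi$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

Fix $i$, and list the $mT$ fresh samples from $\cD_i$ in the order in which they are drawn. To a sample $z$ drawn in round $t$, attach the variable $\ell(\pi^t,z)-L_i(\pi^t)\in[-1,1]$. These variables are martingale differences, because $\pi^t$ is chosen before $z$ is drawn. The first $(t-1)m$ of them sum to $m\sum_{\tau<t}(\widehat r_i^{\,\tau}-r_i^\tau)$. By (F1) with $x=m/4$ and $n=mT$,
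\[
\mathbb P\Big(\max_{t\in[T]}\Big|\sum_{\tau<t}(\widehat r_i^{\,\tau}-r_i^\tau)\Big|\ge\frac14\Big)\le2\exp\Big(-\frac m{32T}\Big)\le\frac\delta{2k}.
\]
Now take a union bound over $i$. With probability at least $1-\delta/2$, each unnormalized weight $\exp(\sum_{\tau<t}\widehat r_i^{\,\tau})$ is within a factor $e^{1/4}$ of $\exp(\sum_{\tau<t}r_i^\tau)$. The two normalizing constants are then also within a factor $e^{1/4}$ of each other, so $e^{-1/2}\le w_i^t/p_i^t\le e^{1/2}$. \qed

\end{document}
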